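# Quantum Planning and Nested Expectations via Matrix-Valued Binary Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many quantum simulator calls are needed to estimate repeatedly nested expectations and optimal values of Markov decision processes with arbitrarily many states. For $D$ Lipschitz nestings, the known bounds were $\Omega(\epsilon^{-1})$ and $O(\epsilon^{-1}\log^{3D+1}(1/\epsilon))$. We prove that the complexity is $\Theta(\epsilon^{-1}\log^{D}(1/\epsilon))$. For planning with a fixed horizon $H$, it is $\Theta(\epsilon^{-1}(\log\log(1/\epsilon))^{H-1})$. For a fixed number of actions and a small discount factor $\gamma$, the quantum exponent of $1/\epsilon$ is $1+e^{-\Theta(1/\gamma)}$, while the classical exponent is at least $2+\Omega(\gamma^2)$. The worst-case quantum speedup for planning is therefore more than quadratic. Our starting point is the randomized binary encoding of Saxena and Aggarwal, which we extend to signals whose means are Hermitian matrices.

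## 1 Introduction

Many learning problems alternate conditional expectations with nonlinear operations. In planning, the Bellman recursion alternates an average over next states with a maximum over actions. Optimal stopping, risk estimation, and nested probabilistic programs have the same form. When the state space is very large, these quantities are estimated from a simulator, at a cost that should not depend on the number of states (Kearns et al., 2002).

Quantum access to the simulator reduces the cost of one expectation from $\epsilon^{-2}$ to $\epsilon^{-1}$. The effect of nesting has remained unresolved. Sun et al. (2026) pay three logarithmic factors per nesting, while the available lower bound ignores nesting altogether. This gap matters in discounted planning. There the depth grows with $\log(1/\epsilon)$, so the cost of one nesting determines the exponent of $1/\epsilon$.

We approach the problem through an idea from bilevel reinforcement learning. Saxena and Aggarwal (2026) replace each bounded signal by a random sign with a proportional mean. A parameter then affects an adaptive run only through the sign probabilities. Its influence is controlled by the number of signs, with no differentiation through the algorithm.

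For a quantum algorithm, such a sign is an observable. Its formula remains valid when the mean is a *matrix*, and the resulting instance is still an ordinary table of random signs. Every algorithm is therefore Lipschitz with respect to matrix perturbations of its input. Nonlinearities such as the maximum are not, and we show that this mismatch is exactly the cost of nesting.

Our contributions are as follows.

- **Characterization of one nesting.** For every continuous outer function, the best error with $T$ queries is, up to absolute constants, its operator modulus of continuity at $1/T$.

- **Tight complexity at every fixed depth.** Each Lipschitz nesting costs a factor $\log(1/\epsilon)$. Each intermediate Bellman maximum costs a factor $\log\log(1/\epsilon)$.

- **A more than quadratic speedup.** For sufficiently small $\gamma$, the classical complexity of planning is at least the quantum complexity raised to the power $2+\Omega(\gamma^2)$.

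All results count simulator calls. We do not bound the number of other gates.

## 2 Related Work

### 2.1 Classical Planning and Nested Expectations

Kearns et al. (2002) introduced planning at a cost independent of the state space. Grill et al. (2016) gave instance-dependent guarantees, and Beck et al. (2023) obtained cost polynomial in $1/\epsilon$ for a fixed discount factor. Syed and Wang (2023) estimate repeatedly nested Lipschitz expectations at a rate arbitrarily close to $\epsilon^{-2}$. Preprints of Dewasurendra (2026a,b) address sharp classical rates for nested expectations, and Lee and Valiant (2021) prove lower bounds for adaptive sampling from mixtures of coins. We include a self-contained classical lower bound only to establish the separation.

### 2.2 Quantum Estimation and Operator Inequalities

Quantum mean estimation costs $\Theta(1/\epsilon)$ (Nayak and Wu, 1999; Kothari and O'Donnell, 2023). The closest work is Sun et al. (2026), whose $O(\epsilon^{-1}\log^{3D+1}(1/\epsilon))$ algorithm is built from explicit mean-estimation circuits. The quantum planning bounds of Wang et al. (2021) grow with the number of states. Larger speedups are known for environments that embed special promise problems (Dunjko et al., 2017). Our separation compares worst-case costs over all Markov decision processes (MDPs).

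Our upper bounds use the relative factorization norm of Lee et al. (2011) and Belovs (2015), together with the catalyst construction of Belovs and Yolcu (2023). Our lower bounds use the hybrid argument of Bennett et al. (1997), with inputs held in superposition as in Ambainis (2002).

Kato (1973) showed that the absolute value is not operator Lipschitz. Geometric spectra and triangular truncation are classical tools for such examples (Davies, 1988). Aleksandrov and Peller (2011) proved that its operator modulus on an interval has order $\delta\log\log(1/\delta)$. They also give the upper bound $O(\delta\log(1/\delta))$ for Lipschitz functions and relate these moduli to commutator estimates. Those facts motivate our rates. We prove the versions needed for repeated composition.

## 3 Problem Formulation

### 3.1 Simulator Access

All sets and registers are finite, and our bounds are independent of their sizes. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

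**Assumption 1 (Coherent simulator).** A unitary $U$ maps $|i\rangle|0\rangle$ to $|i\rangle\psi_i$, where
$$
\psi_i=\sum_o|o\rangle\otimes\psi_{i,o},\qquad \|\psi_{i,o}\|^2=P(o\mid i).
$$
A query is one controlled application of $U$ or $U^\dagger$.

This is the usual access model for quantum mean estimation, with arbitrary auxiliary vectors $\psi_{i,o}$. A classical query returns a sample from $P(\cdot\mid i)$. Our lower bounds also hold when the algorithm can query individual entries of the table from which the simulator samples.

### 3.2 Nested Expectations and Planning

For a process $z_0,\dots,z_D$ and known functions $g_d$, define
$$
\mu_D(z_{<D})=\mathbb E[g_D(z_{\le D})\mid z_{<D}],\qquad
\mu_d(z_{<d})=\mathbb E[g_d(z_{\le d},\mu_{d+1}(z_{\le d}))\mid z_{<d}].
$$
The simulator samples $z_d$ given $z_{<d}$, and the target is $\mu_0$.

**Assumption 2 (Regularity).** For $d<D$, the function $g_d$ is 1-Lipschitz in its last argument. Every integrand above has conditional second moment at most one, for every history.

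Other fixed bounds reduce to these by rescaling. Let $Q_D(\epsilon)$ be the worst-case number of quantum queries needed to estimate $\mu_0$ within $\epsilon$ with probability $2/3$.

In planning there are $K\ge2$ actions. Given $(s,a)$, the simulator returns a reward $r\in[0,1]$ and a next state $s'$. With $V_0=0$, define
$$
q_h(s,a)=\mathbb E[r+\gamma V_{h-1}(s')\mid s,a],\qquad V_h(s)=\max_a q_h(s,a).
$$
Let $Q_{K,H,\gamma}(\epsilon)$ and $R_{K,H,\gamma}(\epsilon)$ be the corresponding quantum and classical complexities of estimating $V_H(s_0)$. We allow $H=\infty$ when $\gamma<1$.

## 4 Proposed Approach

### 4.1 Matrix-Valued Binary Encoding

The encoding of Saxena and Aggarwal produces signs with means in $[-1/2,1/2]$. For a Hermitian matrix $M$ with $\|M\|\le1/2$, define
$$
\mathsf E(M)=M\otimes\sigma_z+\sqrt{I-M^2}\otimes\sigma_x,
$$
where $\sigma_x,\sigma_z$ are the Pauli matrices. Then $\mathsf E(M)^2=I$. For a scalar $a$, measuring $\mathsf E(a)$ in the state $|0\rangle$ gives a sign with mean $a$.

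The margin of $1/2$ makes the encoding Lipschitz. Expand the square root in a power series and use $\|M^k-N^k\|\le k2^{1-k}\|M-N\|$. This gives
$$
\|\mathsf E(M)-\mathsf E(N)\|\le(1+3^{-1/2})\|M-N\|\le2\|M-N\|. \tag{1}
$$

**Lemma 1 (Sensitivity of an encoded run).** Let $(Z_\ell)$ and $(Z'_\ell)$ each be a commuting family of Hermitian involutions, with $\|Z_\ell-Z'_\ell\|\le\eta$ for all $\ell$. Measuring either family in the same unit vector defines a random sign table. The acceptance probabilities of a $T$-query algorithm on these two tables differ by at most $T\eta$.

### 4.2 A Sensitivity Norm

The upper bounds use a dual notion of sensitivity. Fix a finite family of simulators $U_x$, and put
$$
O_x=|1\rangle\langle0|\otimes U_x+|0\rangle\langle1|\otimes U_x^\dagger .
$$
This Hermitian involution costs two queries. A *kernel* is a function of two instances $x,y$. Kernels are multiplied entrywise, and $\Delta F(x,y)=F(x)-F(y)$.

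Let $\|k\|_S$ be the minimum of $\max_x\|a_x\|\max_y\|b_y\|$ over representations $k(x,y)=\langle a_x,b_y\rangle$. For $\delta>0$, let $\|k\|_\delta$ be the minimum of $\max_x\|u_x\oplus a_x\|\max_y\|v_y\oplus b_y\|$ over representations
$$
k(x,y)=\delta^{-1}\langle u_x,((O_x-O_y)\otimes I)v_y\rangle+\langle a_x,b_y\rangle. \tag{2}
$$
Vectors of bounded finite dimension suffice, so the minima are attained. We omit $\otimes I$ below.

### 4.3 Estimation from a Factorization

**Lemma 2 (Estimation).** Let $F$ be uniformly continuous on a class of simulators with fixed registers, and let $\delta\le1$. Suppose $\|\Delta F\|_\delta\le\epsilon/1000$ on every finite subfamily. Then $O(1/\delta)$ queries suffice to estimate $F$ within $3\epsilon$ with probability at least $0.9$.

Appendix A proves both lemmas and constructs the unit vector $\phi_*$ and instance-independent unitary $W$ used below.

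> **Algorithm 1: Estimation from a Sensitivity Factorization**
>
> 1. Set $T=\lceil1/\delta\rceil$. Use the direct sum of $T$ slots and one work space.
> 2. Place $\phi_*/\sqrt T$ in each slot and zero in the work space.
> 3. For $t=1,\dots,T$, apply $O_x$ to the work space. Then apply $W$ jointly to slot $t$ and the work space.
> 4. Measure the position variable of the occupied slot and return it.

## 5 Complexity Analysis

### 5.1 One Nesting

For continuous $f:[-1/2,1/2]\to\mathbb R$, its operator modulus of continuity is
$$
\Omega_f(\delta)=\sup\{\|f(M)-f(N)\|:\ \|M\|,\|N\|\le1/2,\ \|M-N\|\le\delta\},
$$
where $M,N$ are Hermitian matrices of any size.

**Theorem 1 (Characterization).** Consider estimating $\mathbb Ef(\mathbb E[z_1\mid z_0])$, where $|z_1|\le1$ and every conditional mean lies in $[-1/2,1/2]$. The best worst-case error attainable with $T\ge1$ quantum queries and success probability $2/3$ lies between $c\,\Omega_f(1/T)$ and $C\,\Omega_f(1/T)$.

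Appendix B gives the proof.

### 5.2 Fixed Depth

**Theorem 2 (Tight query complexity).** Fix $D\ge0$, $H\ge1$, $K\ge2$, and $\gamma\in(0,1]$. As $\epsilon\to0$,
$$
Q_D(\epsilon)=\Theta\!\left(\frac{\log^D(1/\epsilon)}{\epsilon}\right),\qquad
Q_{K,H,\gamma}(\epsilon)=\Theta\!\left(\frac{(\log\log(1/\epsilon))^{H-1}}{\epsilon}\right).
$$

Appendix C gives the proof. The planning lower bound already holds for optimal stopping.

### 5.3 Discounted Planning

**Theorem 3 (More than quadratic speedup).** For every fixed $K\ge2$ and $\gamma\in(0,1)$, as $\epsilon\to0$,
$$
Q_{K,\infty,\gamma}(\epsilon)=\Omega\big(\epsilon^{-1-\exp(-C/\gamma)}\big),\qquad
R_{K,\infty,\gamma}(\epsilon)=\Omega\big(\epsilon^{-2-c\gamma^2}\big).
$$
If $\gamma\le c/K$, then
$$
Q_{K,\infty,\gamma}(\epsilon)=O\big(\epsilon^{-1-\exp(-c/(K\gamma))}\big).
$$
Consequently, for each $K$ and all sufficiently small $\gamma>0$,
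$$
R_{K,\infty,\gamma}(\epsilon)=\Omega\big(Q_{K,\infty,\gamma}(\epsilon)^{\,2+c\gamma^2/2}\big).
$$

Appendix D gives the proof.

### 5.4 Proof Sketch of the Separation

**Step 1: Passing through an expectation.** Averaging increases the sensitivity norm by an additive term only. Multiplicative losses come entirely from the maxima.

**Step 2: Passing through a maximum.** If action gaps range over $m$ dyadic scales, a maximum multiplies the quantum cost by order $\log m$. It can multiply the classical cost by order $m$.

**Step 3: Balancing against discounting.** One level contributes a quantum factor of order $\gamma\log m$ and a classical factor of order $\gamma^2m$. These exceed one at $m=e^{\Theta(1/\gamma)}$ and $m=\Theta(\gamma^{-2})$, respectively.

**Step 4: Counting levels.** Accuracy $\epsilon$ leaves room for about $\log(1/\epsilon)/m$ such levels. The excess exponent is therefore of order $1/m$.

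## 6 Conclusion

Matrix-valued binary encoding connects quantum estimation to operator moduli of continuity. This connection determines the query complexity of nested expectations and planning at every fixed depth. It also gives a more than quadratic speedup for discounted planning. The improvement over quadratic is small and is proved only for small discount factors. Gate-efficient implementations and the sharp dependence on $K$ remain open.

## References

- A. Aleksandrov and V. Peller. Estimates of operator moduli of continuity. *J. Funct. Anal.*, 2011.
- A. Ambainis. Quantum lower bounds by quantum arguments. *JCSS*, 2002.
- C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.
- A. Belovs. Variations on quantum adversary. arXiv, 2015.
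- A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv, 2023.
- C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
- E. B. Davies. Lipschitz continuity of functions of operators in the Schatten classes. *J. London Math. Soc.*, 1988.
- P. Dewasurendra. When does adaptivity help nested Monte Carlo? Sharp rates for convex and Lipschitz functions. Preprint, 2026a.
- P. Dewasurendra. The price of a kink: Optimal estimation of nested expectations. Preprint, 2026b.
- V. Dunjko, Y.-K. Liu, X. Wu, and J. Taylor. Exponential improvements for quantum-accessible reinforcement learning. arXiv, 2017.
- J.-B. Grill, M. Valko, and R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NeurIPS*, 2016.
- T. Kato. Continuity of the map $S\to|S|$ for linear operators. *Proc. Japan Acad.*, 1973.
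- M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.
- J. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.
- T. Lee, R. Mittal, B. Reichardt, R. Špalek, and M. Szegedy. Quantum query complexity of state conversion. *FOCS*, 2011.
- T. Lee, A. Shraibman, and R. Špalek. A direct product theorem for discrepancy. *CCC*, 2008.
- A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.
- N. Saxena and V. Aggarwal. Constrained bilevel reinforcement learning via approximate lower-level responses. arXiv, 2026.
- Y. Sun, G. Wang, and J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.
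- Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
- D. Wang, A. Sundaram, R. Kothari, A. Kapoor, and M. Roetteler. Quantum algorithms for reinforcement learning with a generative model. *ICML*, 2021.

## Appendix A: Supporting Lemmas

### A.1 Proof of Lemma 1

Keep the measured system as a hidden register, and implement a table query by $\sum_\ell|\ell\rangle\langle\ell|\otimes Z_\ell$. An idle index with $Z_\ell=I$ allows controlled queries. In a joint eigenbasis, this is an ordinary phase query to a table with the stated distribution.

The two query unitaries differ by at most $\eta$, and the initial states agree. The final purified states therefore differ by at most $T\eta$ in norm, which bounds their trace distance. ∎

### A.2 Properties of the Norms

Both norms satisfy the triangle inequality, and $\|\cdot\|_S$ is submultiplicative. We also use three further properties.

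- **(P1)** $\|k\|_\delta\le\|k\|_S$ and $\|hk\|_\delta\le\|h\|_S\|k\|_\delta$.
- **(P2)** If $\sum_o\|p_{x,o}\|^2\le1$ and $\sum_o\|p'_{y,o}\|^2\le1$, then $\big\|\sum_o\langle p_{x,o},p'_{y,o}\rangle k_o\big\|_\delta\le\max_o\|k_o\|_\delta$.
- **(P3)** If $\|k\|_{\delta'}\le a$, then $k=k_1+k_2$ with $\|k_1\|_\delta\le a\delta/\delta'$ and $\|k_2\|_S\le a$.

To verify these, rescale each representation so that its two maxima agree. Direct sums give the triangle inequalities, and tensor products give the product bounds. For (P2), tensor the vectors representing $k_o$ with $p_{x,o}$ and $p'_{y,o}$, then take the direct sum over $o$. For (P3), separate the two terms of (2).

**Lemma 3 (Expectations).** Let $\mu(x)=\sum_oP_x(o\mid i)h_x(o)$, where $\sum_oP_x(o\mid i)h_x(o)^2\le L^2$. Then
$$
\|\Delta\mu\|_\delta\le\max_o\|\Delta h(o)\|_\delta+2L\min\{\delta,2\}.
$$

*Proof.* Let $\psi_x$ be the state prepared on input $i$, and view $h_x$ as a diagonal operator. Then
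$$
\Delta\mu=\langle\psi_x,(h_x-h_y)\psi_y\rangle+\langle h_x\psi_x,\psi_x-\psi_y\rangle+\langle\psi_x-\psi_y,h_y\psi_y\rangle.
$$
Property (P2) bounds the first term. We have $\|h_x\psi_x\|\le L$ and
$$
(O_x-O_y)|0,i,0\rangle=|1,i\rangle(\psi_x-\psi_y).
$$
Each remaining term thus has sensitivity norm at most $L\delta$. Each also has $S$-norm at most $2L$. ∎

### A.3 Proof of Lemma 2

First consider a finite family. Define unit vectors in $L^2(\mathbb R)$ by
$$
\varphi_t(z)=\epsilon^{-1/2}\cos\!\Big(\frac{\pi(z-t)}{2\epsilon}\Big)\mathbf 1\{|z-t|\le\epsilon\}.
$$
Their derivatives in $t$ have norm $\pi/(2\epsilon)$. Translation invariance gives
$$
1-\langle\varphi_s,\varphi_t\rangle=(s-t)\int_0^1\langle\varphi_{\lambda s},\dot\varphi_{\lambda t}\rangle\,d\lambda.
$$
Put $\phi_x=\varphi_{F(x)}$. By (P1), the kernel $k=1-\langle\phi_x,\phi_y\rangle$ satisfies $\|k\|_\delta\le\nu:=\pi/2000$.

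Choose a representation (2) with both squared maxima at most $\nu$. Set
$$
a_x^\pm=\frac{a_x\pm b_x}{2},\qquad
w_x^\pm=\frac{O_xu_x\pm v_x}{2},\qquad
w_x=\delta^{-1/2}(w_x^+\oplus O_xw_x^-).
$$
Then $\|a_x^\pm\|^2\le\nu$ and $\|w_x\|^2\le\nu/\delta$. Since $k$ is real and symmetric, we may average (2) with its conjugate transpose. Using $O_x^2=I$, we obtain
$$
k(x,y)=\langle w_x,w_y\rangle-\langle O_xw_x,O_yw_y\rangle+\langle a_x^+,a_y^+\rangle-\langle a_x^-,a_y^-\rangle.
$$
Fix a unit vector $\phi_*$ in the span of the $\phi_x$. The last identity is an equality of Gram matrices. Hence one unitary $W$ satisfies, for every $x$,
$$
W(\phi_*\oplus a_x^-\oplus O_xw_x)=\phi_x\oplus a_x^+\oplus w_x.
$$
The first two summands form a slot, and the third is the work space. Step 3 of Algorithm 1 therefore maps
$$
T^{-1/2}\big[(\phi_*\oplus a_x^-)^{\oplus T}\oplus w_x\big]
\quad\text{to}\quad
T^{-1/2}\big[(\phi_x\oplus a_x^+)^{\oplus T}\oplus w_x\big].
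$$
The actual initial state is within $\sqrt{2\nu}$ of the first vector. The second is within $\sqrt{2\nu}$ of $T^{-1/2}\phi_x^{\oplus T}$, whose measured position is always within $\epsilon$ of $F(x)$. The failure probability is at most $8\nu<0.02$. Rounding the position adds at most $\epsilon$ to the error.

For an infinite class, apply this construction to a finite net. Choose the net so that replacing an instance by its neighbor changes $F$ by at most $\epsilon$ and $O_x$ by at most $0.01/T$. The number $T$ does not depend on the net, so the claim follows. ∎

## Appendix B: Proof of Theorem 1

Subdividing a segment of matrices gives $\Omega_f(j\delta)\le j\Omega_f(\delta)$ for positive integers $j$. We may assume that $f$ is not constant.

**Lower bound.** Put $\delta=1/(10T)$. Choose admissible $M,N$ and a unit vector $\chi$ with
$$
|\langle\chi,(f(M)-f(N))\chi\rangle|\ge\Omega_f(\delta)/2.
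$$
For an $n\times n$ table, give each row a register in state $\chi$ and each entry a qubit in state $|0\rangle$. Let $Z_{ij}$ be $\mathsf E(M)$ acting on row $i$ and qubit $(i,j)$.

These observables commute. Under their joint law, each row draws an independent mean from the spectral measure of $M$ in $\chi$, and then draws independent signs with that mean. The simulator samples a uniform row and then a uniform entry, using at most one table query per call.

As $n\to\infty$, the target converges in probability to $\langle\chi,f(M)\chi\rangle$. The same construction applies to $N$. An estimator with error at most $\Omega_f(\delta)/5$ would distinguish the tables with acceptance gap $1/3-o(1)$. Lemma 1 and (1) bound this gap by $1/5$. The error is therefore at least $\Omega_f(1/T)/50$.

**Upper bound.** On a finite subset of $[-1/2,1/2]$, let $J$ be the infimum of $\delta\|h\|_S+\|k\|_S$ over real kernels satisfying
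$$
f(s)-f(t)=(s-t)h(s,t)+k(s,t).
$$
We claim that $J\le68\,\Omega_f(\delta)$.

We use the standard dual description of the factorization norm (see Lee et al., 2008). Its real dual unit ball consists of the matrices $\operatorname{diag}(p)Y\operatorname{diag}(q)$ with $\|p\|,\|q\|,\|Y\|\le1$.

By duality, $J=\sum_{s,t}\Lambda_{st}(f(s)-f(t))$, where both $\Lambda$ and $((s-t)\Lambda_{st}/\delta)$ lie in this ball. Let $\chi$ be the entrywise root mean square of their four weight vectors. Put $X_{st}=\Lambda_{st}/(\chi_s\chi_t)$, with $0/0=0$, and $A=\operatorname{diag}(s)$. Then
$$
\|X\|\le4,\qquad\|[A,X]\|\le4\delta,\qquad J=\langle\chi,[f(A),X]\chi\rangle.
$$
These statements remain true after replacing $X$ by its antisymmetric part. The matrix $Y=2(I+X)^{-1}-I$ is then orthogonal, and every matrix $B$ satisfies
$$
[B,Y]=-2(I+X)^{-1}[B,X](I+X)^{-1}.
$$
Thus $\|Y^\top AY-A\|\le8\delta$. Since $\|I+X\|^2\le17$,
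$$
J\le\tfrac{17}{2}\|[f(A),Y]\|\le\tfrac{17}{2}\Omega_f(8\delta)\le68\,\Omega_f(\delta).
$$

Lemma 3 gives $\|\Delta\mu\|_\delta\le2\delta$ for each inner mean. Hence $\|\Delta f(\mu)\|_\delta\le2J$. After subtracting $f(0)$, we have $|f|\le\Omega_f(1)\le2\Omega_f(\delta)/\delta$ for $\delta\le1$. A second application of Lemma 3 bounds the sensitivity of the target by $C\Omega_f(\delta)$.

Lemma 2 with $\delta=C/T$ proves the upper bound. When $T$ is below an absolute constant, returning $f(0)$ suffices. ∎

## Appendix C: Proof of Theorem 2

### C.1 Supporting Lemmas for the Upper Bounds

**Lemma 4 (Lipschitz functions).** If $f$ is 1-Lipschitz, $|\mu|\le1$, and $\delta\le1$, then
$$
\|\Delta f(\mu)\|_\delta\le(1+2\ln(2/\delta))\|\Delta\mu\|_\delta+\delta.
$$

*Proof.* Let $\varphi_s$ be the square root of the Gaussian density with mean $s$ and variance $1/(8\lambda)$. Then $\langle\varphi_s,\varphi_t\rangle=e^{-\lambda(s-t)^2}$, and
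$$
(f(s)-f(t))e^{-\lambda(s-t)^2}=\langle(f(s)-f)\varphi_s,\varphi_t\rangle+\langle\varphi_s,(f-f(t))\varphi_t\rangle.
$$
This kernel has $S$-norm at most $(2\lambda)^{-1/2}$. Apply this bound at $\lambda/2$ to both $f$ and the identity. It follows that
$$
h_\lambda=(f(s)-f(t))(s-t)e^{-\lambda(s-t)^2}
$$
has $S$-norm at most $1/\lambda$. On $[-1,1]^2$, its $S$-norm is also at most $4$. Finally,
$$
f(s)-f(t)=(s-t)\int_0^{\delta^{-2}}h_\lambda\,d\lambda+(f(s)-f(t))e^{-(s-t)^2/\delta^2}.
$$
The integral has $S$-norm at most $1+2\ln(2/\delta)$, and the last term at most $\delta$. Apply (P1). ∎

**Lemma 5 (Maxima).** Let $\xi\in(0,1]$. Suppose $\|\Delta q_a\|_\delta\le A\delta^{1/(1+\xi)}$ for all $\delta>0$ and $a\in[K]$. Then, for an absolute constant $C_0$ and all $\delta>0$,
$$
\|\Delta\max_aq_a\|_\delta\le C_0K\ln(2/\xi)\,A\delta^{1/(1+\xi)}.
$$

*Proof.* Break ties in a fixed order. Restrict all kernels to the rectangle on which $a$ is optimal in $x$ and $b$ is optimal in $y$. By (P1), restriction does not increase norms. Define
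$$
g(x)=q_a(x)-q_b(x)\ge0,\qquad g'(y)=q_b(y)-q_a(y)\ge0.
$$
On this rectangle, $\Delta\max q=\Delta q_b+g$ and $Z:=g+g'=\Delta q_a-\Delta q_b$. Fix $\delta$ and put $\eta=2A\delta^{1/(1+\xi)}$, so that $\|Z\|_\delta\le\eta$.

*Large gaps.* Let $J_s=\mathbf 1\{g>s\}$ and $J_s'=\mathbf 1\{g'>s\}$. Apply (P3) at the value $\delta'$ for which $2A(\delta')^{1/(1+\xi)}=s/2$. This gives $Z=Z_1+Z_2$ with
$$
\|Z_1\|_\delta\le\frac s2\Big(\frac{2\eta}{s}\Big)^{1+\xi},\qquad\|Z_2\|_S\le\frac s2.
$$
The kernel $J_s/Z=\int_0^\infty J_se^{-tg}e^{-tg'}dt$ has $S$-norm at most $1/s$. Since $J_s=(J_s/Z)Z_1+(J_s/Z)Z_2J_s$,
$$
\|J_s\|_\delta\le\tfrac12(2\eta/s)^{1+\xi}+\tfrac12\|J_s\|_\delta.
$$
Thus $\|J_s\|_\delta\le(2\eta/s)^{1+\xi}$, and the same bound holds for $J'_s$.

Set $B=2\eta\,\xi^{-1/\xi}$ and decompose
$$
g=\int_B^\infty J_s\,ds+BJ_B+g\mathbf 1\{g\le B\}J'_B+g\mathbf 1\{g,g'\le B\}.
$$
Each of the first three terms has sensitivity norm at most $2\eta$.

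*Small gaps.* On $\{g,g'\le B\}$, write
$$
g=\kappa(Z+2\eta)-\eta,\qquad\kappa=\frac{g+\eta}{g+g'+2\eta}.
$$
This has sensitivity norm at most $3\eta\|\kappa\|_S+\eta$. Put $u=\ln(1+g/\eta)$ and $u'=\ln(1+g'/\eta)$. Both lie in $[0,2/\xi^2]$. The sine transform of $1/\sinh$ gives
$$
\kappa=\frac12+\frac12\tanh\frac{u-u'}2=\frac12+\int_0^\infty\frac{\sin(\omega(u-u'))}{\sinh(\pi\omega)}\,d\omega.
$$
By the sine subtraction formula, the numerator has $S$-norm at most $\min\{1,4\omega/\xi^2\}$. Splitting the integral at $\xi^2/4$ and $1$ yields $\|\kappa\|_S\le C\ln(2/\xi)$.

Each rectangle therefore contributes at most $C\eta\ln(2/\xi)$. Rectangles with the same $b-a$ modulo $K$ have disjoint rows and columns, so (P2) combines them without loss. Summing over the $K$ residues proves the lemma. ∎

### C.2 Supporting Lemmas for the Lower Bounds

**Lemma 6 (Amplifying matrices).** For $m\ge2$, there are a real diagonal matrix $A$, a real antisymmetric matrix $X$, and a 1-Lipschitz function $f$ with $f(0)=0$ such that
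$$
\|A\|\le1,\qquad\|[A,X]\|\le1,\qquad\|X\|\le4^m.
$$
Let $\chi$ be the uniform unit vector and $G=\langle\chi,[f(A),X]\chi\rangle$. We can arrange either of the following:

1. $|f|\le1$ and $G\ge m/8$.
2. $f(t)=\max\{t,0\}$ and $G\ge(\ln m-1)/(3\pi)$.

*Proof.* We specify distinct diagonal entries $a_k$ and a symmetric matrix $B$ with zero diagonal. Set $X_{kl}=B_{kl}/(a_k-a_l)$ off the diagonal and $X_{kk}=0$. Then $[A,X]=B$, and $G$ is the average row sum of
$$
B_{kl}\,\frac{f(a_k)-f(a_l)}{a_k-a_l}.
$$

For part 1, index by $k\in\{0,1\}^m$ and put
$$
a_k=\sum_{j=1}^m4^{-j}k_j,\qquad f(a_k)=\frac12\sum_{j=1}^m(-1)^j4^{-j}k_j.
$$
If $k,l$ first differ at position $j$, their divided difference lies in $(-1)^j[1/4,1]$. Extend $f$ linearly between these points and constantly outside their range. For such a pair, put $B_{kl}=\frac12(-1)^j2^{j-m}$. Equivalently,
$$
B=\frac12\sum_{j=1}^m(-1)^jI^{\otimes(j-1)}\otimes\sigma_x\otimes\Big(\frac{I+\sigma_x}{2}\Big)^{\otimes(m-j)}.
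$$
A Walsh character whose last nontrivial coordinate is $i$ has eigenvalue $\frac12(-(-1)^i+\sum_{j>i}(-1)^j)$. The constant character has eigenvalue $\frac12\sum_j(-1)^j$. Hence $\|B\|\le1$.

Each row has $2^{m-j}$ entries with first difference $j$, so $G\ge m/8$. The absolute row sums of $X$ are at most $\frac34\sum_j4^j\le4^m$, which bounds $\|X\|$.

For part 2, use the entries $a_{\pm,i}=\pm2^{-i}$ for $i\in[m]$. For $i\ne j$, put
$$
B_{(+,i),(-,j)}=B_{(-,j),(+,i)}=\frac1{\pi(j-i)},
$$
and set the other entries to zero. Hilbert's inequality states that $(\mathbf 1\{i\ne j\}/(j-i))_{ij}$ has norm at most $\pi$. Thus $\|B\|\le1$. Row sums give $\|X\|\le m2^m\le4^m$. Finally,
$$
G=\frac1{\pi m}\sum_{i<j}\frac1{j-i}\,\frac{2^{-i}-2^{-j}}{2^{-i}+2^{-j}}
\ge\frac1{3\pi m}\sum_{k=1}^{m-1}\frac{m-k}{k}\ge\frac{\ln m-1}{3\pi}.\qquad∎
$$

**Lemma 7 (Repeated encoding).** Take either construction in Lemma 6, with $G\ge1$. Suppose $\epsilon\le\frac1{16}(\gamma\,64^{-m-1})^D$. Then at least
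$$
\frac1{64\epsilon}\Big(\frac{\gamma G}{2e}\Big)^D \tag{3}
$$
quantum queries are necessary. Part 1 gives this bound for $Q_D(\epsilon)$, with $\gamma=1$. Part 2 gives it for $Q_{K,H,\gamma}(\epsilon)$ whenever $H\ge D+1$.

*Proof.* Put $\Xi=4^m$, $\rho_d=\frac12(32\Xi^3)^{-d}$, $A_d=\rho_{d-1}A$, and $X_d=X/\rho_{d-1}$.

**Step 1: A random table.** Take an $n$-ary tree of height $D$. A node of height $d$ has a hidden parameter $\theta\in[-\rho_d,\rho_d]$. If $d\ge1$, each child independently receives label $k$ with probability $(e^{\theta X_d}\chi)_k^2$. Its parameter is then $(A_d)_{kk}$. A node of height zero holds $n$ independent signs of mean $\theta$. The input consists only of these signs.

**Step 2: Sensitivity of an algorithm.** Give each nonroot node a register in state $\chi$, and each sign a qubit in state $|0\rangle$. Prepare the distribution coherently, level by level. Apply $e^{\theta X_d}$ to each child, controlled on its parent's parameter, and finish with the controlled rotations of the sign qubits.

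Conjugate the observable $\sigma_z$ of one sign by this preparation. Operations on siblings cancel, since at that stage the observable is diagonal in their parent's register. For root parameter $\theta$, the result is
$$
\mathsf E\big(\Phi_1(\Phi_2(\cdots\Phi_D(\theta)))\big),\qquad
\Phi_d(M)=e^{-M\otimes X_d}(I\otimes A_d)e^{M\otimes X_d}.
$$
These observables commute and are measured in a state independent of $\theta$.

The argument of $\Phi_d$ has norm at most $\rho_d$. With $\operatorname{ad}(Y)=[Y,X_d]$,
$$
\Phi_d(M)=\sum_{k\ge0}\frac{M^k\otimes\operatorname{ad}^k(A_d)}{k!},\qquad
\|\operatorname{ad}^k(A_d)\|\le(2\|X_d\|)^{k-1}\quad(k\ge1).
$$
On this ball, $\Phi_d$ is therefore Lipschitz with constant $\exp(2\rho_d\|X_d\|)\le e$. By (1) and Lemma 1, changing the root parameter from $0$ to $\theta$ changes a $T$-query acceptance probability by at most
$$
2e^DT|\theta|. \tag{4}
$$

**Step 3: Sensitivity of the target.** Let $p_0(\theta)=\theta$. Given $p_{d-1}$, put $\beta_{d-1}=p'_{d-1}(0)$ and $b_d=\beta_{d-1}\rho_{d-1}$. Define
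$$
f_d(t)=b_df\!\Big(\frac{t-p_{d-1}(0)}{b_d}\Big),\qquad
p_d(\theta)=\sum_k(e^{\theta X_d}\chi)_k^2\,f_d\big(p_{d-1}(\rho_{d-1}a_k)\big).
$$
We prove by induction that
$$
\beta_d\ge(G/2)^d,\qquad
|p_d(\theta)-p_d(0)-\beta_d\theta|\le\frac{\beta_d|\theta|}{4\Xi}\quad(|\theta|\le\rho_d). \tag{5}
$$
The case $d=0$ is immediate. By the induction hypothesis,
$$
p_d(\theta)=b_d\langle e^{\theta X_d}\chi,Fe^{\theta X_d}\chi\rangle
$$
for a diagonal $F$ with $\|F-f(A)\|\le1/(4\Xi)$ and $\|F\|\le2$. Consequently,
$$
G/2\le G-1/2\le\beta_d/\beta_{d-1}=\langle\chi,[F,X]\chi\rangle\le4\Xi.
$$
Also, $|p_d''|\le8\Xi^2\beta_{d-1}/\rho_{d-1}\le16\Xi^2\beta_d/\rho_{d-1}$. Taylor's theorem proves (5). The upper bound on $\beta_d/\beta_{d-1}$ shows that every $b_d\le1/2$.

**Step 4: The two problems.** For nested expectations, the process descends to uniformly chosen children and finally reads a uniformly chosen sign. The nonlinearities are $f_D,\dots,f_1$. In part 1 they are bounded by $1/2$, so Assumption 2 holds for every table. The law of large numbers, applied inductively, shows that the target converges in probability to $p_D(\theta)$ as $n\to\infty$.

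For planning, each node is a state with actions *continue* and *stop*. Additional actions copy *stop*. Continuing at positive height moves to a uniform child with reward zero. At height zero, it terminates with reward $(1+\sigma)/2$ for a uniformly chosen sign $\sigma$. Stopping at height $d<D$ terminates with reward $t_d$, and stopping at the root pays zero.

Define $t_d$ recursively as the limiting continuation value at height $d$ and parameter zero. Each trajectory pays at most once, so $t_d\in[0,1]$. In part 2, $f_d(t)=\max\{t-p_{d-1}(0),0\}$. Induction therefore gives the limiting continuation value
$$
t_d+\tfrac12\gamma^d\big(p_d(\theta)-p_d(0)\big). \tag{6}
$$
In either problem, a simulator call uses at most one table query.

Take $\theta=8\epsilon/(\gamma^D\beta_D)$. The hypothesis on $\epsilon$ ensures $\theta\le\rho_D$. By (5) and (6), the limiting targets at $0$ and $\theta$ differ by at least $3\epsilon$. For large $n$, a successful estimator gives an acceptance gap of at least $1/4$. Comparison with (4) proves (3). ∎

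### C.3 Completing the Proof

For nested expectations, Lemmas 3 and 4 give $\|\Delta\mu_0\|_\delta\le C\delta(C\ln(2/\delta))^D$. Lemma 2 then gives $Q_D(\epsilon)=O(\epsilon^{-1}\log^D(1/\epsilon))$.

For planning, put $L=\sum_{h<H}\gamma^h$. Since $\min\{\delta,2\}\le2\delta^{1/(1+\xi)}$, induction with Lemmas 3 and 5 gives, for all $\delta>0$,
$$
\|\Delta q_H(s,a)\|_\delta\le\Gamma\delta^{1/(1+\xi)},\qquad
\Gamma=4L\sum_{d<H}\big(C_0K\gamma\ln(2/\xi)\big)^d.
$$
Estimate each root action by Lemma 2, take medians of $O(\log K)$ repetitions, and return the largest estimate. For $\epsilon\le1$, this proves
$$
Q_{K,H,\gamma}(\epsilon)\le CK\ln K\,(\Gamma/\epsilon)^{1+\xi}. \tag{7}
$$
Choosing $\xi=1/\ln(1/\epsilon)$ gives the claimed upper bound.

For fixed $D$, Lemma 7 permits $m=\Theta(\log(1/\epsilon))$. Its two constructions give $G=\Omega(\log(1/\epsilon))$ and $G=\Omega(\log\log(1/\epsilon))$, respectively. Taking $D=H-1$ for planning proves both lower bounds. ∎

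## Appendix D: Proof of Theorem 3

### D.1 Supporting Lemma for the Classical Bound

We use the stopping tree of Lemma 7 with a different distribution of parameters. Put $\rho_d=2^{-1-(m+1)d}$ and $w=1/(8m)$. At a node of height $d\ge1$ and parameter $|\theta|\le\rho_d$, let $s_j=\rho_{d-1}2^{-j}$ for $j\in[m]$. A child receives each of the parameters $s_j$ and $-s_j$ with probability $w(1+\theta/s_j)$. Otherwise it receives zero.

Every label probability is between $1/2$ and $3/2$ times its value at $\theta=0$. Only the positive labels improve on stopping, and $\sum_jw(\theta/s_j)s_j=\theta/8$. The limiting continuation value is therefore
$$
t_d+\tfrac12(\gamma/8)^d\theta. \tag{8}
$$

For the signs revealed below a node, let $\ell(\theta)$ be their likelihood ratio relative to parameter zero. The children are independent and their laws are affine in $\theta$, so
$$
\ell(\theta)=\prod_i(1+\theta y_i).
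$$
At height zero, $y_i$ is the $i$th sign if revealed and zero otherwise. At positive height,
$$
y_i=\frac w{\Lambda_i}\sum_j\frac{\ell_i(s_j)+\ell_i(-s_j)-2}{s_j},\qquad
\Lambda_i=\frac34+w\sum_j\big(\ell_i(s_j)+\ell_i(-s_j)\big).
$$
Each factor $1+\theta y_i$ is a posterior average of label-probability ratios. It thus lies in $[1/2,3/2]$ for $|\theta|\le\rho_d$.

The next lemma uses the first- and second-order score identities that also underlie the smoothness bound of Saxena and Aggarwal.

**Lemma 8 (Score growth).** Suppose a randomized adaptive strategy reveals $N$ signs below a node of height $d$ and parameter zero. Then
$$
\mathbb E\sum_iy_i^2\le(C/m)^d\,\mathbb EN.
$$

*Proof.* Equality holds at height zero. Suppose the claim holds at height $d-1$ with constant $\kappa$, and first consider a node of that height with parameter zero. Write $\mathbb E_0$ for its expectation, and put $S=\sum_iy_i$ and $Y^2=\sum_iy_i^2$.

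The likelihood ratio is a martingale as signs are revealed. So are its coefficients $S$ and $(S^2-Y^2)/2$. Hence $\mathbb E_0S^2=\mathbb E_0Y^2$. Only one predictably chosen $y_i$ changes at each step, so every $y_i$ is a martingale and $Y$ is a submartingale. Let $M$ be the running maximum of $\max\{|S|,Y\}$. Doob's inequality gives
$$
\mathbb E_0M^2\le8\kappa\,\mathbb E_0N. \tag{9}
$$

Now fix one child of a height-$d$ node with parameter zero. The other subtrees act as independent randomness for the strategy on this child. Drop the child's index and put $L_j=\ell(s_j)+\ell(-s_j)$. Its transcript has density $\Lambda$ relative to the law in which its own parameter is zero. Thus $\mathbb Ey^2=\mathbb E_0[\Lambda y^2]$.

We have $|\ln\ell(\pm s_j)\mp s_jS|\le s_j^2Y^2$. When $s_jM\le1$, the linear terms cancel and $|L_j-2|\le Cs_j^2M^2$. Summing geometric series gives
$$
|\Lambda y|\le CwM+w\sum_{j:s_jM>1}L_j/s_j.
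$$
Since $\Lambda\ge3/4$ and $\Lambda\ge w\sum_jL_j$, Cauchy–Schwarz yields
$$
\Lambda y^2\le Cw^2M^2+2w\sum_j\mathbf 1\{s_jM>1\}L_j/s_j^2.
$$
Stop when $s_j\max\{|S|,Y\}$ first exceeds one. Immediately beforehand, $\ell(\pm s_j)\le e$. One reveal multiplies either ratio by at most three. Optional stopping therefore gives
$$
\mathbb E_0[L_j\mathbf 1\{s_jM>1\}]\le6e\,\mathbb P_0(s_jM>1).
$$
Also, $\sum_js_j^{-2}\mathbf 1\{s_jM>1\}\le4M^2/3$. Together with (9), this proves
$$
\mathbb Ey^2\le Cw\kappa\,\mathbb E_0N\le Cw\kappa\,\mathbb EN,
$$
where $N$ counts reveals below this child, and the last step uses $\Lambda\ge3/4$. Summing over children completes the induction. ∎

### D.2 Completing the Proof

**Classical lower bound.** Take $\theta=6\epsilon(8/\gamma)^D$, and suppose $\theta\le\rho_D$. By (8), the limiting root values at $0$ and $\theta$ differ by $3\epsilon$. For a $T$-query algorithm, Lemma 8 gives
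$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=-\mathbb E_0\ln\ell(\theta)\le\theta^2(C/m)^DT.
$$
For large $n$, successful estimation requires total variation at least $1/4$. Pinsker's inequality yields $T\ge c\epsilon^{-2}(c\gamma^2m)^D$.

Choose $m=\lceil C/\gamma^2\rceil$ so that $c\gamma^2m\ge2$, and take
$$
D=\left\lfloor\frac{\ln(1/(12\epsilon))}{\ln(2^{m+4}/\gamma)}\right\rfloor.
$$
Then $\theta\le\rho_D$, and $T=\Omega(\epsilon^{-2}2^D)=\Omega(\epsilon^{-2-c\gamma^2})$.

**Quantum lower bound.** In part 2 of Lemma 6, take $m=\lceil e^{C/\gamma}\rceil$ so that $\gamma G/(2e)\ge2$. Apply Lemma 7 with
$$
D=\left\lfloor\frac{\ln(1/(16\epsilon))}{\ln(64^{m+1}/\gamma)}\right\rfloor.
$$
This gives $\Omega(\epsilon^{-1}2^D)$, which is $\Omega(\epsilon^{-1-\exp(-C/\gamma)})$ after increasing $C$.

**Quantum upper bound.** Put $\xi=2\exp(-1/(2C_0K\gamma))$. For $\gamma\le c/K$, we have $\xi\le\exp(-c/(K\gamma))\le1$. With this choice, $\Gamma\le8/(1-\gamma)$ for every $H$. The sensitivity bound passes to $H=\infty$ by continuity of the norm, so (7) gives $O(\epsilon^{-1-\xi})$ queries.

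Finally, $\xi=o(\gamma^2)$ as $\gamma\to0$ with $K$ fixed. Hence $(1+\xi)(2+c\gamma^2/2)\le2+c\gamma^2$ for all sufficiently small $\gamma$, which proves the separation. ∎
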